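# The Approximability of Minimum Sensor Placement for Structural Observability under k Link Failures

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the placement of dedicated sensors that keep a network with $n$ states structurally observable after any $k$ failures, where $k$ is fixed. We give a deterministic polynomial-time algorithm whose cost is within a factor $k\ln((2k+1)n)+5$ of the global optimum, for arbitrary nonnegative sensor costs. Suppose that a failure severs the connection between two states, and that the network may have both unidirectional and bidirectional connections. Then the leading term is optimal: for every fixed $k$ and $\varepsilon>0$, approximation within $(k-\varepsilon)\ln n$ is NP-hard, even with unit costs. If a failure deletes only one directed link, we prove hardness within $(1-\varepsilon)\ln n$, which is tight for $k=1$, and within $k^{1-o(1)}\ln n$ for large fixed $k$. The last two bounds also hold for sensor failures when the costs belong to $\{0,1\}$.

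# 1 INTRODUCTION

Sensors that suffice to reconstruct the state of an intact network may cease to do so once a few interconnections are lost. Since these losses are not known in advance, the redundancy has to be installed beforehand, and one would like to install as little as possible.

We consider networks modeled by a linear time-invariant system

$$\dot x(t)=Ax(t),\qquad y(t)=\mathbb I_n(\mathcal F)\,x(t),\qquad x(t)\in\mathbb R^n. \tag{1}$$

Here $\mathbb I_n(\mathcal F)$ consists of the rows of the identity matrix indexed by the set $\mathcal F$ of measured states, so each sensor is *dedicated* to one state. Only the zero pattern of $A$ is known. The goal is to choose $\mathcal F$ so that (1) remains structurally observable after any $k$ failures.

*Related Work*

Without failures, a minimum placement can be found in polynomial time [3]. Liu, Pequito, Kar, Sinopoli and Aguiar [1] posed the problems with one sensor failure and with one link failure, and showed both to be NP-hard. Their method fixes a minimum placement for the intact network and extends it by set covering. For one link failure, their ratio is the harmonic number of the number of links whose loss invalidates the initial placement. It is measured against the best extension of that placement. Efficient methods for simultaneous failures were left for future work.

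Input selection against a single link failure is also studied in [4]. Finding a cheapest set of links whose loss destroys structural controllability is NP-hard [5], which is one reason to keep $k$ fixed.

Most later progress concerns sensor failures or, dually, actuator failures [6], [7]. For one such failure and unit costs, Wang and Dong [7] obtain the ratio $3/2$, improving a ratio of $5/2$ due to Poças, Pequito and Ramos. They also give exact parameterized algorithms, building on work on fault-tolerant matroid bases [8], [9]. Link failures lie outside these models.

For several failures, the natural benchmark is the bulk-robust approach of Adjiashvili, Stiller and Zenklusen [10], whose ratio for matroid bases is logarithmic in the number of scenarios and the rank. In the same spirit, greedy covering [13] over all sets of $k$ links gives the ratio $2k\ln n+O(1)$. Logarithmic hardness is known for related problems with one failure [11], [12]. For $k=1$, logarithmic bounds are also what the set covering arguments of [1] suggest. We know of no earlier inapproximability factor for these placement problems that grows with $k$. ∘

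Our main contribution is to determine the dependence on $k$. We do so exactly, in the leading term, for connection failures, and up to a factor $k^{o(1)}$ in the other two cases below.

| Failure | Costs in the lower bound | NP-hard ratio | Ratio achieved |
|---|---|---|---|
| connection | unit | $(k-\varepsilon)\ln n$ | $k\ln n+O_k(1)$ |
| directed link | unit | $k^{1-o(1)}\ln n$ | $k\ln n+O_k(1)$ |
| sensor | $0$ or $1$ | $k^{1-o(1)}\ln n$ | $k\ln n+O_k(1)$ |

In particular, unless P = NP, no ratio $C\ln n+f(k)$ with an absolute constant $C$ is attainable for all fixed $k$. For sensor failures with unit costs we claim no improvement on [7].

The lower bounds use the framework developed for set covering by Feige [14], Moshkovitz [15], and Dinur and Steurer [16], with the derandomization of [17]. The new ingredient is a network with $O(N)$ states in which $k$ failures generate $N^g$ covering constraints, where $g=k$ or $g=k^{1-o(1)}$. For directed links, its analysis combines the Wronskian bound of Guruswami and Kopparty [19] with a discrete Brascamp–Lieb inequality [20], [21]. That combination is due to Brakensiek, Chen, Dhar and Zhang [22], who used it for list recovery of codes.

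Section 2 formulates the problems, and Section 3 collects the known results that we use. Section 4 contains the main results, whose proofs are in the Appendix. Section 5 works through an example, and Section 6 concludes.

# 2 PROBLEM FORMULATION

Let $\bar A\in\{0,\star\}^{n\times n}$ be the zero pattern of $A$. Its *state digraph* $\mathcal D=(\mathcal X,\mathcal E)$ has vertices $x_1,\dots,x_n$, and an edge $(x_i,x_j)$ whenever $[\bar A]_{j,i}=\star$. A set $\mathcal F\subseteq\mathcal X$ is *feasible* for $\mathcal D$ if $(A,\mathbb I_n(\mathcal F))$ is observable for some $A$ with pattern $\bar A$.

We distinguish three types of failure.

- A *connection failure* at a pair of states deletes the edges between them. These are two opposite edges if the connection is bidirectional, and one edge if it is unidirectional or a self-loop.
- A *directed link failure* deletes one edge.
- A *sensor failure* at a state disables the sensor there, if any.

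Fix a type and an integer $k\ge1$. A *scenario* $L$ is a set of at most $k$ failures of this type. Let $\mathcal D_L$ be the remaining digraph, and let $\mathcal X_L$ be the set of states at which a sensor failure occurs. We call $\mathcal F$ *robust* if $\mathcal F\setminus\mathcal X_L$ is feasible for $\mathcal D_L$ in every scenario $L$.

**Problems $\mathcal P_c^k$, $\mathcal P_l^k$, $\mathcal P_s^k$.** Given $\bar A$ and nonnegative rational costs on $\mathcal X$, find a minimum-cost set that is robust against connection, directed link, or sensor failures, respectively. ∘

We write OPT for the minimum cost. With unit costs, $\mathcal P_l^1$ and $\mathcal P_s^1$ are the two problems of [1]. All ratios below refer to OPT. The hardness statements apply even if the ratio is required only for sufficiently large $n$.

# 3 PRELIMINARIES AND TERMINOLOGY

We write $[r]=\{1,\dots,r\}$ and $z_+=\max\{z,0\}$. A *sink-SCC* is a strongly connected component that no edge leaves.

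A set of vertices is *matchable* if its members can be assigned distinct out-neighbors. By Hall's theorem, this fails exactly when some subset $W$ has fewer than $|W|$ out-neighbors. The matchable sets are the independent sets of a matroid. The *nullity* of a set is the least number of vertices whose removal makes it matchable. Nullity is a nondecreasing supermodular function.

**Theorem 1** ([2]; see also [3]). *A set $\mathcal F$ is feasible if and only if $\mathcal X\setminus\mathcal F$ is matchable and $\mathcal F$ meets every sink-SCC. The second condition is equivalent to every vertex having a path to $\mathcal F$.* □

Our algorithm uses greedy submodular covering.

**Theorem 2** ([13]). *Let $f$ be an integer-valued nondecreasing submodular function on the subsets of $\mathcal X$, with $f(\emptyset)=0$ and $f(\{x\})\le B$ for all $x$, where $B\ge1$. Starting from $S=\emptyset$, repeatedly add an element of least cost per unit increase of $f$, until $f(S)=f(\mathcal X)$. The resulting set costs at most $1+\ln B$ times as much as any set satisfying this equality.* □

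Our reductions start from *label cover*. An instance consists of a bipartite multigraph with edge set $\Gamma$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each $e\in\Gamma$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges satisfied by a labeling. Put $\nu=|\Gamma|+|\Sigma|$.

**Theorem 3** ([16, Corollary 1.4]). *It is NP-hard to distinguish label cover instances of value $1$ from those of value at most $(\ln\nu)^{-3}$.* □

# 4 MAIN RESULTS

Section 4.1 treats connection failures and introduces the reduction behind all our lower bounds. Section 4.2 treats directed link failures and sensor failures. Section 4.3 gives the algorithm.

## 4.1 Robustness with respect to connection failures

**Theorem 4.** *For every fixed $k\ge1$ and $\varepsilon>0$, it is NP-hard to approximate $\mathcal P_c^k$ within $(k-\varepsilon)\ln n$, even with unit costs and a strongly connected state digraph.* □

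The hard networks contain both unidirectional and bidirectional connections. They are assembled from digraphs whose vertices are declared *bound* or *free*. Free vertices have no outgoing edges until the last step of the assembly.

**Definition 1** (Selector). *Fix either connection failures or directed link failures. A $(k,g)$-selector is such a digraph together with disjoint nonempty sets $T_1,\dots,T_g$ of bound vertices, called terminals, with the following properties.*

*(a) Every bound vertex has more than $k$ free out-neighbors.*

*(b) After fewer than $k$ failures, the set of bound vertices is matchable. After $k$ failures, every $T_j$ contains a terminal whose removal leaves this set matchable.*

*(c) For all $u_1\in T_1,\dots,u_g\in T_g$, there is a set $W$ of bound vertices, containing no terminals other than $u_1,\dots,u_g$, that has fewer than $|W|$ out-neighbors after some $k$ failures.* □

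By (c), every choice of one terminal from each group has to be protected. By (b), it suffices to protect all the terminals of any one group.

**Lemma 1.** *Fix $k$, $g$ and one of these two failure types. Suppose that for every $N$, a $(k,g)$-selector with $O(N)$ vertices and all $|T_j|\ge N$ can be built in time polynomial in $N$. Then, for every $\varepsilon>0$, the corresponding problem is NP-hard to approximate within $(g-\varepsilon)\ln n$, with unit costs and a strongly connected state digraph.* □

Every edge is allowed to fail, so we need a component that $k$ failures cannot damage.

**Definition 2** (Reservoir). *A reservoir of capacity $c\ge0$ has $k+1$ bound vertices, its tails, and $k+1+c$ free vertices, its heads. There is an edge from every tail to every head. Another bound vertex is attached to the reservoir if it has edges to all the heads.* □

**Remark 1.** A complete bipartite graph with sides of sizes $b'\le b$ has $b$ edge-disjoint matchings covering the first side, given by cyclic shifts. One of them survives the deletion of fewer than $b$ edges. Hence, after at most $k$ failures, any set of at most $k+1+c$ tails and attached vertices can be matched to the heads of a reservoir of capacity $c$. □

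Theorem 4 is proved with the following selector.

**Definition 3** (Ladder selector). *Take a reservoir of capacity $k-1$, free vertices $u_{1,0},\dots,u_{k,0}$, and bound vertices $u_{j,i},p_{j,i}$ for $j\in[k]$ and $i\in[N]$. For all such $j$ and $i$:*

1. *join $u_{j,i}$ and $p_{j,i}$ by a bidirectional connection, called a rung of ladder $j$;*
2. *add the edge $(p_{j,i},u_{j,i-1})$;*
3. *attach $u_{j,i}$ and $p_{j,i}$ to the reservoir, and give both of them edges to $u_{1,0},\dots,u_{k,0}$.*

*The terminal sets are $T_j=\{u_{j,1},\dots,u_{j,N}\}$.* □

## 4.2 Robustness with respect to directed link and sensor failures

**Theorem 5.** *There are integers $g(k)\ge1$ satisfying*

$$g(k)\ge k\,\exp\!\big(-O(\sqrt{\ln k\,\ln\ln k})\big)\qquad(k\to\infty)$$

*such that, for every fixed $k\ge1$ and $\varepsilon>0$, the following problems are NP-hard to approximate within $(g(k)-\varepsilon)\ln n$ on strongly connected state digraphs:*

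*(i) $\mathcal P_l^k$ with unit costs;*

*(ii) $\mathcal P_s^k$ with costs in $\{0,1\}$.* □

The ladder selector depends on both edges of a rung failing together. For directed links we use a tensor code instead. Let $m\ge2$, $a\ge1$ and $d$ be positive integers such that, with $G=md^{m-1}$,

$$(d+1)G\le k,\qquad d>16(m+1)\,a\ln G. \tag{2}$$

Put $s=2G$, and let $q>\max\{as,d\}$ be a prime. Let $V$ be the space of polynomials in $\mathbb F_q[\xi_1,\dots,\xi_m]$ of degree less than $as$ in each variable. The *symbol* of $P\in V$ at a point $y\in[d]^m$ is

$$P[y]=P\bmod\big((\xi_1-y_1)^s,\dots,(\xi_m-y_m)^s\big).$$

The grid $[d]^m$ has $G$ axis-parallel *lines*. A *word* on a line $\ell$ is a set of the form $\{(y,P[y]):y\in\ell\}$ with $P\in V$. The next lemma says that $G$ words can have the smallest possible union only if they lie on $G$ different lines.

**Lemma 2.** *If the union of $M\le G$ distinct words has $Y$ elements, then $mY\ge dM$. The inequality is strict if two of the words lie on the same line.* □

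**Definition 4** (Grid selector). *Take one reservoir of capacity $m$ for each pair of a point and a symbol at that point. Take one more reservoir, the pool, of capacity $k-dG-1$. Add bound vertices, called sources, as follows.*

1. *Each word has $d+1$ sources. They are attached to the pool and to the reservoirs of the $d$ elements of the word.*
2. *There are $k-(d+1)G$ extra sources, attached only to the pool.*

*Every source also has a private edge to a free vertex of its own.*

*Let $\ell_1,\dots,\ell_g$, where $g=a^{m-1}$, be the lines in the first direction with $(y_2,\dots,y_m)\in[a]^{m-1}$. The set $T_j$ consists of one source of each word on $\ell_j$.* □

## 4.3 Approximation algorithm

**Theorem 6.** *For every $k\ge1$ and each of $\mathcal P_c^k$, $\mathcal P_l^k$, $\mathcal P_s^k$ with nonnegative costs, a deterministic algorithm finds a robust set of cost at most*

$$\big(k\ln((2k+1)n)+5\big)\,\mathrm{OPT},$$

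*or correctly reports that no robust set exists. Its running time is $((2k+1)n)^k$ times a polynomial in the input size.* □

As in [1], the algorithm extends a set $\mathcal F_0$ that is feasible for the intact network. Once $\mathcal F_0$ is fixed, the unmeasured states have nullity at most $2k$ in every scenario. This allows us to replace up to $n^{2k}$ scenarios by $O_k(n^k)$ representatives. The tool is the following lemma, whose first part rests on the classical idea of a minimal presentation of a transversal matroid [23].

**Lemma 3.** *Let $U$ have nullity at most $r$ in a digraph on $n$ vertices. One can find in polynomial time a set $K$ of at most $(r+3)n$ edges such that deleting any edges outside $K$ changes neither the matchable subsets of $U$ nor the sink-SCCs.* □

Theorems 4–6 give the following thresholds.

**Corollary 1.** *Assume P $\ne$ NP. For every fixed $k$, the best polynomial-time ratio for $\mathcal P_c^k$ is $(k+o(1))\ln n$. For $\mathcal P_l^1$ it is $(1+o(1))\ln n$. Both statements hold for unit costs and for general nonnegative costs.* □

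# 5 ILLUSTRATIVE EXAMPLE

Consider the ladder selector with $k=N=2$. Its reservoir has three tails and four heads.

Suppose that the rungs at $u_{1,2}$ and $u_{2,1}$ fail. The vertices $u_{1,2},u_{2,1},p_{1,1},p_{1,2},p_{2,1}$ and the three tails form a set of size eight. Its only out-neighbors are $u_{1,0},u_{1,1},u_{2,0}$ and the four heads, so it is not matchable. Each choice of one rung per ladder gives an obstruction of this kind.

Suppose instead that both rungs of ladder 1 fail. Ladder 2 can be matched along its rungs, which leaves $u_{2,0}$ unused. We match $p_{1,1}$ to $u_{1,0}$, $p_{1,2}$ to $u_{1,1}$, and $u_{1,2}$ to $u_{2,0}$, and we send $u_{1,1}$ to the reservoir. No obstruction arises.

Finally, suppose that only the directed links $(u_{1,2},p_{1,2})$ and $(u_{2,1},p_{2,1})$ fail. Every $p_{j,i}$ can still be matched to $u_{j,i}$, and the two affected terminals can use $u_{1,0}$ and $u_{2,0}$. This is why Theorem 5 needs a different selector.

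# 6 CONCLUSIONS AND FURTHER RESEARCH

Unless P = NP, each additional connection failure adds $(1+o(1))\ln n$ to the best approximation ratio for robust sensor placement. For directed link failures, and for sensor failures with costs, the coefficient of $\ln n$ lies between $k^{1-o(1)}$ and $k$. Its exact value for $k\ge2$ remains open. Theorem 4 also leaves open the threshold for networks in which every connection is bidirectional.

# 7 APPENDIX

*Proof of Lemma 1:*

We may assume $\varepsilon<g$. Take a label cover instance as in Theorem 3. We assume that $\nu$ is large, since bounded instances can be solved directly. For integer constants $D\ge2$ and $C$ chosen below, put

$$\lambda=\lceil C\ln\nu\rceil,\qquad \mu=(D+1)\lambda,\qquad t=\lceil\mu/g\rceil.$$

*Step 1: an avoiding family.* A map *avoids* a partial map $Q$ if the two differ at every point where $Q$ is defined. Following [17], we construct a family $\mathcal H$ of maps $\Sigma\to[D]$ such that every partial map defined on at most $t$ points is avoided by some member, and

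$$|\mathcal H|\le\nu^2e^{t/(D-1)}. \tag{3}$$

Identify $\Sigma$ with a subset of $\mathbb Z_p$ for a prime $p\le2\nu$. As in [18], consider the hash functions $\beta\mapsto(\alpha\beta\bmod p)\bmod t^2$ with $1\le\alpha<p$. Two given points collide for at most $2(p-1)/t^2$ values of $\alpha$. Hence some hash function is injective on any given set of at most $t$ points.

Let $b=\lceil\sqrt t\rceil$. There are at most $J=(Dt^2+1)^b=\nu^{o(1)}$ partial maps from $\{0,\dots,t^2-1\}$ to $[D]$ defined on at most $b$ points. A random map avoids each of them with probability at least $\rho=(1-1/D)^b$. By conditional expectations, we can repeatedly find a map that avoids a fraction at least $\rho$ of those not yet avoided. This gives a family $\mathcal H_0$ of at most $1+\rho^{-1}\ln J$ maps such that each of these partial maps is avoided by a member.

A member of $\mathcal H$ is specified by a hash function, a division of its range into $b$ possibly empty intervals, and a member of $\mathcal H_0$ to apply on each interval. Any $t$ distinct hash values can be divided into $b$ intervals with at most $b$ values each, so $\mathcal H$ has the avoiding property. Its size is at most

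$$p\,(t^2+1)^b(1+\rho^{-1}\ln J)^b\le 2\nu\Big(\frac D{D-1}\Big)^{t}\,t^{O(\sqrt t)}.$$

Since $t=O(\ln\nu)$, this gives (3), and the construction takes polynomial time.

*Step 2: the network.* A *test* is a tuple $(e_1,z_1,\dots,e_D,z_D)\in\Gamma^{2D}$ in which all the $e_i$ have the same right end, and $z_i$ has the same left end as $e_i$.

For each $(z,\sigma)\in\Gamma\times\Sigma$, create a *label reservoir* $R_{z,\sigma}$ of capacity $0$. Take a selector with $N=|\mathcal H|$, and tag its terminals with members of $\mathcal H$ so that every member occurs in every $T_j$.

Order $\Sigma$. For every test and every nondecreasing map $\chi:\Sigma\to[g]$, create $\lambda|\Gamma|+1$ disjoint copies of the selector. In each of them, attach a terminal of $T_j$ with tag $h$ to $R_{z_i,\sigma}$ whenever

$$\beta=\pi_{e_i}(\sigma)\text{ is defined},\qquad\chi(\beta)=j,\qquad h(\beta)=i. \tag{4}$$

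Finally, add an edge from every free vertex to every vertex. By property (a), the resulting digraph is strongly connected. It has more than $2k+2$ free vertices.

There are at most $\nu^{2D}$ tests and at most $\nu^g$ maps $\chi$. Thus $n\le\nu^{2D+g+2}N$, which is polynomial in $\nu$. By (3),

$$\ln n\le\frac\lambda g\left(\frac{D+1}{D-1}+\frac{g(2D+g+5)}C\right).$$

Choose $D$, and then $C$, so large that $(g-\varepsilon)\ln n\le\lambda$. It now suffices to show that value $1$ implies $\mathrm{OPT}\le|\Gamma|$, and that value at most $(\ln\nu)^{-3}$ implies $\mathrm{OPT}>\lambda|\Gamma|$.

*Step 3: value $1$.* Fix a labeling that satisfies every edge, and let $\sigma_z$ be the label of the left end of $z$. Let $\mathcal F$ contain one tail of $R_{z,\sigma_z}$ for each $z\in\Gamma$. We check the conditions of Theorem 1 in an arbitrary scenario.

A failure deletes edges of at most one selector copy. In every copy affected by fewer than $k$ failures, property (b) matches all bound vertices within the copy.

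At most one copy is affected by $k$ failures. If there is one, let $\beta$ be the label of the common right end in its test, and put $j=\chi(\beta)$. By (b), we can match its bound vertices within the copy, except for one terminal $u\in T_j$. Let $h$ be the tag of $u$, and put $i=h(\beta)$. Since $\pi_{e_i}(\sigma_{z_i})=\beta$, rule (4) attaches $u$ to $R_{z_i,\sigma_{z_i}}$. By Remark 1, the terminal $u$ and the $k$ unmeasured tails of this reservoir can be matched to its heads.

The tails of all remaining label reservoirs can be matched to their own heads. Thus all bound vertices outside $\mathcal F$ are matched.

Let $\phi$ be the number of free vertices. At least $\phi$ vertices have not yet been used as out-neighbors. Every free vertex originally had edges to all of them, and at most $2k<\phi$ edges are lost. By the first part of Remark 1, the matching extends to the free vertices.

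Every bound vertex retains an edge to a free vertex. Every free vertex originally has at least $k+1$ paths of length two to any other vertex, through distinct free vertices, and a failure destroys at most one of these paths. So every vertex reaches $\mathcal F$. Hence $\mathcal F$ is robust.

*Step 4: small value.* Let $|\mathcal F|\le\lambda|\Gamma|$. Define $\Lambda_z$ to be the set of labels $\sigma$ such that $\mathcal F$ contains a tail of $R_{z,\sigma}$. The average size of $\Lambda_z$ is at most $\lambda$.

Choose a random test as follows. Pick a right vertex with probability proportional to its degree. Then, independently for each $i$, pick a uniform edge $e_i$ at this vertex and a uniform edge $z_i$ at the left end of $e_i$. Each $z_i$ is uniform on $\Gamma$. Call the test *light* if $\sum_i|\Lambda_{z_i}|\le\mu$. By Markov's inequality, it is light with probability at least $1/(D+1)$.

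Put $B_i=\pi_{e_i}(\Lambda_{z_i})$. We claim that for $i\ne i'$,

$$\Pr[\text{the test is light and }B_i\cap B_{i'}\neq\emptyset]\le\mu^2(\ln\nu)^{-3}. \tag{5}$$

To see this, label the instance at random. A left vertex picks a uniform incident edge $z$, and takes a uniform label in $\Lambda_z$. A right vertex picks a uniform incident edge $e'$, a uniform edge $z'$ at the left end of $e'$, and a uniform $\sigma'\in\Lambda_{z'}$, and takes the label $\pi_{e'}(\sigma')$. Undefined labels are chosen arbitrarily.

For a uniform edge $e$, the tuple $(e,z,e',z')$ formed by the choices of its ends has the distribution of $(e_i,z_i,e_{i'},z_{i'})$. If both lists have size at most $\mu$ and their images meet, then $e$ is satisfied with probability at least $\mu^{-2}$. This proves (5).

Since $D^2\mu^2(\ln\nu)^{-3}\to0$, some light test has pairwise disjoint sets $B_1,\dots,B_D$. Fix this test, and define a partial map by $Q(\beta)=i$ for $\beta\in B_i$. Its domain has at most $\mu$ points. Choose a nondecreasing $\chi$ such that each class $\chi^{-1}(j)$ contains at most $t$ of them. For each $j$, choose $h_j\in\mathcal H$ avoiding the restriction of $Q$ to $\chi^{-1}(j)$.

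One of the $\lambda|\Gamma|+1$ copies for this test and this $\chi$ contains no sensor. In that copy, choose $u_j\in T_j$ with tag $h_j$. No label reservoir to which $u_j$ is attached has a measured tail. Indeed, otherwise (4) would give a point $\beta\in\chi^{-1}(j)$ with $h_j(\beta)=i=Q(\beta)$.

Take the failures and the set $W$ given by (c). Add to $W$ the tails of all label reservoirs to which some $u_j$ is attached. The only out-neighbors outside the copy are the heads of these reservoirs, and there are as many heads as tails. The enlarged set therefore still has fewer out-neighbors than elements. It is disjoint from $\mathcal F$, so $\mathcal F$ is not robust. ∎

*Proof of Theorem 4:*

By Lemma 1, it suffices to show that the ladder selector is a $(k,k)$-selector for connection failures. It has $O(N)$ vertices. Property (a) holds because the reservoir has $2k>k$ heads.

For (b), call a ladder *intact* if none of its rungs has failed. Tentatively match every $u_{j,i}$ with $i\ge1$ to $p_{j,i}$. Match $p_{j,i}$ to $u_{j,i}$ if ladder $j$ is intact, and to $u_{j,i-1}$ otherwise. Call a vertex an *orphan* if its tentative edge is lost.

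A failed rung contains one tentative edge, and every other connection in the selector contains only one edge. So each failure creates at most one orphan. If there are fewer than $k$ orphans, Remark 1 matches them and the tails to the heads of the reservoir.

Suppose that there are $k$ orphans. Then every failure has destroyed a tentative edge.

- If some ladder $j$ is intact, no tentative edge enters $u_{j,0}$, so all edges entering $u_{j,0}$ survive. We match one orphan to $u_{j,0}$ and send the others to the reservoir.
- If no ladder is intact, each ladder has exactly one failed rung, and the orphans consist of one terminal from each $T_j$. We may omit any one of them and send the others to the reservoir.

This proves (b).

For (c), let the chosen terminals be $u_{j,i_j}$, and fail their rungs. Let $W$ consist of these terminals, the vertices $p_{j,i}$ with $i\le i_j$, and the tails. Then $|W|=2k+1+\sum_ji_j$. The out-neighbors of $W$ are the $2k$ heads and the vertices $u_{j,i}$ with $0\le i<i_j$. There are $|W|-1$ of them. ∎

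To prove Lemma 2, we need the entropy form of the discrete Brascamp–Lieb inequality [20], [22]. For completeness we include the known argument, whose method goes back to [21]. We write $\mathsf H$ for Shannon entropy with natural logarithms.

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_d$ be linear maps on a finite vector space $V_0$. Let $\theta\in\mathbb R_{\ge0}^d$ satisfy $\dim W\le\sum_i\theta_i\dim\varphi_i(W)$ for every subspace $W$. Then $\mathsf H(Z)\le\sum_i\theta_i\mathsf H(\varphi_iZ)$ for every random element $Z$ of $V_0$.* □

*Proof of Lemma 4:*

We use induction on $\dim V_0$, the case $V_0=0$ being trivial. The admissible vectors $\theta$ form a polyhedron in the nonnegative orthant. The right side is minimized at a vertex, so assume that $\theta$ is a vertex.

Suppose that the dimension inequality is tight for some $W\ne0,V_0$. The hypothesis holds for the restrictions of the maps to $W$. By subtracting the equality for $W$, it also holds for the induced maps $\bar\varphi_i:V_0/W\to\varphi_i(V_0)/\varphi_i(W)$. Put $\bar Z=Z+W$. Applying induction to the quotient and within each coset gives

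$$\mathsf H(Z)=\mathsf H(\bar Z)+\mathsf H(Z\mid\bar Z)\le\sum_i\theta_i\big(\mathsf H(\bar\varphi_i\bar Z)+\mathsf H(\varphi_iZ\mid\bar Z)\big)\le\sum_i\theta_i\mathsf H(\varphi_iZ).$$

The last step uses that $\bar\varphi_i\bar Z$ is a function of $\bar Z$ and also a function of $\varphi_iZ$.

Otherwise at most one nontrivial dimension inequality is tight, so the vertex $\theta$ has only one nonzero coordinate $\theta_i$. The inequality for $\ker\varphi_i$ shows that $\varphi_i$ is injective. The inequality for $V_0$ then gives $\theta_i\ge1$, and the claim follows. ∎

*Proof of Lemma 2:*

*Step 1: words on one line.* We show that if $1\le K\le G$ distinct words on a line have $n_i$ distinct symbols at its $i$th point, then

$$\sum_{i=1}^d(K-n_i)\le4a(K-1)\ln G. \tag{6}$$

Let $\varphi_i$ be reduction modulo $(\xi-i)^s$ on univariate polynomials of degree less than $as$. Let $W$ be a subspace of dimension $r$, where $1\le r\le G$, and put $r_i=\dim(W\cap\ker\varphi_i)$.

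As in [19], consider the Wronskian of a basis of $W$. A change of basis multiplies it by a nonzero constant. For a basis with distinct degrees, its leading coefficient is a nonzero multiple of the Vandermonde determinant of those degrees. Since $q>as$, the Wronskian is therefore nonzero. Its degree is at most $ras$.

Using a basis that extends one of $W\cap\ker\varphi_i$, we see that the Wronskian vanishes at $i$ to order at least $r_i(s-r+1)\ge r_is/2$. Hence $\sum_ir_i\le2ar$, that is,

$$\sum_i\dim\varphi_i(W)\ge(d-2a)\dim W.$$

Now let $Z$ be a random polynomial of degree less than $as$ that takes at most $G$ values. Apply Lemma 4 on the span of these values, with $\theta_i=1/(d-2a)$. This gives

$$\sum_i\mathsf H(Z\mid\varphi_iZ)\le2a\,\mathsf H(Z). \tag{7}$$

By expanding in the $m-1$ variables that are fixed along the line, we identify a word with a tuple of $s^{m-1}$ univariate polynomials of degree less than $as$. This is a bijection because $d\ge a$. The $i$th symbol is obtained by applying $\varphi_i$ to every component.

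Let $Z=(Z_\alpha)$ be uniform on the $K$ words. Apply (7) to each component, conditionally on the preceding components. The chain rule gives

$$\sum_i\mathsf H(Z\mid\varphi_iZ)\le\sum_\alpha\sum_i\mathsf H(Z_\alpha\mid\varphi_iZ_\alpha,Z_{<\alpha})\le2a\sum_\alpha\mathsf H(Z_\alpha\mid Z_{<\alpha})=2a\ln K.$$

On the other hand, $\mathsf H(Z\mid\varphi_iZ)\ge\ln(K/n_i)\ge1-n_i/K$. Thus $\sum_i(K-n_i)\le2aK\ln K$, which implies (6).

*Step 2: the whole grid.* Let $K_\ell$ be the number of the given words on $\ell$. Let $Y_y$ be the number of symbols that the given words have at $y$. Put $\eta=\sum_\ell(K_\ell-1)_+$.

There are $dG$ *incidences*, that is, pairs $(y,\ell)$ with $y\in\ell$. Let $\kappa$ be the average of $|Y_y-K_\ell|$ over all incidences. By (6), the sum of $(K_\ell-Y_y)_+$ over all incidences is at most $4a\eta\ln G$. Therefore

$$mY-dM=\sum_{(y,\ell)}(Y_y-K_\ell)\ge dG\kappa-8a\eta\ln G. \tag{8}$$

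Take independent uniform incidences $(y,\ell)$ and $(y',\ell')$. Walk from $y$ to $y'$ by replacing one coordinate at a time. The $i$th step follows a line in direction $i$, and each end of the step forms with this line a uniform incidence of that direction. The triangle inequality gives $\mathbb E|Y_y-Y_{y'}|\le2m\kappa$. Hence

$$(2m+2)\kappa\ge\mathbb E|K_\ell-K_{\ell'}|\ge\mathbb E|K_\ell-M/G|\ge\eta/G,$$

where the second step is Jensen's inequality and the last uses $M\le G$. Substituting in (8),

$$mY-dM\ge\eta\left(\frac d{2m+2}-8a\ln G\right).$$

The factor in parentheses is positive by (2). If two words lie on the same line, then $\eta>0$. ∎

*Proof of Theorem 5:*

*Step 1: a sufficient condition.* Consider a digraph made of reservoirs and sources. Each source has a private edge and is attached to at least one reservoir, and all terminals are sources. Property (a) then holds.

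For a set $S$ of sources, let $\operatorname{cap}(S)$ be the total capacity of the reservoirs to which some member of $S$ is attached. Call $S$ *deficient* if $\operatorname{cap}(S)<|S|\le k$. We claim that the following conditions make the digraph a $(k,g)$-selector for directed link failures.

(A) Every deficient set has $k$ elements and meets every $T_j$.

(B) For all $u_1\in T_1,\dots,u_g\in T_g$, some deficient set contains no terminals other than these.

Call a source an *orphan* if its private edge has failed. The other sources use their private edges. If there are fewer than $k$ orphans, no set of orphans is deficient, by (A). Hall's theorem then assigns the orphans to reservoirs within the capacities, and Remark 1 turns this assignment into a matching.

If there are $k$ orphans, the same argument applies unless they form a deficient set. In that case they include a terminal of each $T_j$, and the argument applies after omitting any one of these terminals. This proves (b).

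For (c), fail the private edges of the set $S$ given by (B). Let $W$ consist of $S$ and the tails of the reservoirs counted in $\operatorname{cap}(S)$. Then $W$ has $|W|-|S|+\operatorname{cap}(S)<|W|$ out-neighbors.

*Step 2: one group.* Attach $N$ terminal sources and $k-1$ other sources to one reservoir of capacity $k-1$. The deficient sets are exactly the sets of $k$ sources. So (A) and (B) hold with $g=1$, for every $k$.

*Step 3: the grid selector.* Let $S$ be a nonempty set of at most $k$ sources. Suppose that $M$ words have a source in $S$, and that their union has $Y$ elements. Then

$$\operatorname{cap}(S)=mY+k-dG-1.$$

If $M>G$, choose $G$ of these words, including two on the same line. Lemma 2 gives $mY\ge dG+1$. Thus $\operatorname{cap}(S)\ge k$, and $S$ is not deficient.

If $M\le G$, then $|S|\le(d+1)M+k-(d+1)G$, and so

$$\operatorname{cap}(S)-|S|\ge(mY-dM)+(G-M)-1.$$

By Lemma 2, a deficient set must have $M=G$, $mY=dG$ and $|S|=k$. Its words then lie on distinct lines, one on each line, and it contains all their sources. This proves (A).

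For (B), the chosen terminals specify a word on each of $\ell_1,\dots,\ell_g$. Reduction modulo $(\xi-1)^s,\dots,(\xi-a)^s$ is a bijection from the polynomials of degree less than $as$ onto the tuples of residues. Applying this in each of the variables $\xi_2,\dots,\xi_m$, we obtain $P\in V$ that induces all the specified words.

Let $S$ consist of the extra sources and all sources of the $G$ words induced by $P$. Then $|S|=k$ and $Y=d^m$, so $\operatorname{cap}(S)=k-1$. The terminals in $S$ are exactly the chosen ones.

*Step 4: parameters.* Each line has $q^{as^m}$ words, and the selector has $O_k(q^{as^m})$ vertices. Choose the least prime $q>\max\{as,d\}$ with $q^{as^m}\ge N$. By Bertrand's postulate, the selector has $O_k(N)$ vertices. It can be built in polynomial time.

For large $k$, take

$$m=\left\lceil\sqrt{\frac{\ln k}{\ln\ln k}}\right\rceil,\qquad d=\left\lfloor\Big(\frac k{2m}\Big)^{1/m}\right\rfloor,\qquad a=\left\lfloor\frac d{17(m+1)\ln k}\right\rfloor.$$

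Then $a\ge1$ and $(d+1)G\le2md^m\le k$, so (2) holds. With $g(k)=a^{m-1}$, we have

$$\ln g(k)=(m-1)\Big(\frac{\ln k}m-O(\ln\ln k)\Big)=\ln k-O\big(\sqrt{\ln k\,\ln\ln k}\big).$$

For the finitely many remaining $k$, take $g(k)=1$ and use Step 2. Lemma 1 now gives (i).

*Step 5: sensor failures.* Take the network used for (i) and delete all private edges. It remains strongly connected. Give the sources cost $0$ and all other vertices cost $1$.

If the label cover instance has value $1$, measure all sources and the set $\mathcal F$ from Step 3 of the proof of Lemma 1. The cost is $|\Gamma|$. The orphans are now the sources whose sensors fail, and the other sources need not be matched.

Step 1 above matches the orphans and tails within their copies, unless one copy has $k$ orphans. In that case all sensors of $\mathcal F$ survive, and the omitted terminal is matched into a label reservoir as before. The label reservoirs and free vertices are also matched as before. Some sensor survives, so the placement is robust by Theorem 1.

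If the value is at most $(\ln\nu)^{-3}$, consider a placement of cost at most $\lambda|\Gamma|$. Repeat Step 4 of the proof of Lemma 1, choosing a copy with no sensor of cost $1$. Let sensor failures occur at the $k$ sources given by (B). The set $W$ from Step 1, enlarged by the tails of the label reservoirs as before, contains no surviving sensor and is not matchable. Thus $\mathrm{OPT}>\lambda|\Gamma|$, which proves (ii). ∎

*Proof of Lemma 3:*

We first preserve the matchable subsets of $U$, for which only edges starting in $U$ matter. Fix a vertex $y$, and let $B$ be its set of in-neighbors in $U$. Let $\mathcal M$ be the matroid on $U$ whose independent sets can be matched without using $y$ as an out-neighbor. Its dual $\mathcal M^*$ has rank at most $r+1$. Choose a basis $B'$ of $B$ in $\mathcal M^*$, and delete the edges from $B\setminus B'$ to $y$.

We check that every matchable $I\subseteq U$ stays matchable. This is clear if $I$ is independent in $\mathcal M$. Otherwise $I\setminus\{x\}$ is independent in $\mathcal M$ for some $x\in B$. So $I$ contains a unique circuit $C$ of $\mathcal M$, and $x\in C$.

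The set $U\setminus C$ is a hyperplane of $\mathcal M^*$. It does not contain $B$, and hence does not contain $B'$. Take $x'\in C\cap B'$. Then $I\setminus\{x'\}$ can be matched without $y$, and $x'$ can be matched to $y$.

Perform this reduction successively for all $y$. At most $(r+1)n$ edges starting in $U$ remain, and we put them in $K$. All rank computations reduce to bipartite matching.

Now return to the original digraph. Add to $K$ an in-tree and an out-tree with a common root spanning each sink-SCC. For every other vertex, add the first edge of a shortest path to the union of the sink-SCCs. These are at most $2n$ edges. They keep each sink-SCC strongly connected and let every other vertex reach one, so they preserve the sink-SCCs. ∎

*Proof of Theorem 6:*

*Step 1: the initial set.* Find a matchable set of maximum cost and take its complement. Add a cheapest vertex from each sink-SCC. By Theorem 1, the resulting set $\mathcal F_0$ is feasible, and each of its two parts costs at most OPT.

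For a scenario $L$, put $U_L=\mathcal X\setminus(\mathcal F_0\setminus\mathcal X_L)$. A failure removes at most two edges from a matching of $\mathcal X\setminus\mathcal F_0$, or adds at most one unmeasured vertex. So $U_L$ has nullity at most $2|L|$ in $\mathcal D_L$.

For $S\subseteq\mathcal X$, let $\delta_L(S)$ be the sum of

- the nullity of $U_L\setminus(S\setminus\mathcal X_L)$ in $\mathcal D_L$, and
- the number of sink-SCCs of $\mathcal D_L$ disjoint from $(\mathcal F_0\cup S)\setminus\mathcal X_L$.

The function $\delta_L$ is nonincreasing and supermodular, and adding one element lowers it by at most $2$. By Theorem 1, the set $\mathcal F_0\cup S$ is robust exactly when $\delta_L(S)=0$ for all $L$.

*Step 2: representative scenarios.* Build a tree $\mathcal T$ of scenarios with root $\emptyset$. A node $L$ with $|L|<k$ has children obtained by adding one new failure, as follows.

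- For sensor failures, allow every state.
- For the other two types, apply Lemma 3 to $\mathcal D_L$ and $U_L$ to obtain $K_L$. Allow exactly the failures that delete an edge of $K_L$.

Since $|K_L|\le(2|L|+3)n$, every node has at most $b=(2k+1)n$ children. Thus $\mathcal T$ has at most $2b^k$ nodes.

Let $L^*$ be any scenario, and choose a node $L\subseteq L^*$ of maximum size. For sensor failures, $L=L^*$. For the other types, either $L=L^*$, or no failure in $L^*\setminus L$ deletes an edge of $K_L$. In every case $\delta_{L^*}=\delta_L$, by Lemma 3. It therefore suffices to enforce the scenarios in $\mathcal T$.

*Step 3: covering.* If $\delta_L(\mathcal X)>0$ for some node $L$, no robust set exists. Otherwise put

$$f(S)=\sum_{L\in\mathcal T}\big(\delta_L(\emptyset)-\delta_L(S)\big).$$

This function satisfies the hypotheses of Theorem 2 with $B=4b^k$. Moreover, $f(S)=f(\mathcal X)$ if and only if $\mathcal F_0\cup S$ is robust. An optimal robust set satisfies this equality, because supersets of robust sets are robust.

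The union of $\mathcal F_0$ with the greedy solution is therefore robust, and its cost is at most

$$\big(2+1+\ln(4b^k)\big)\,\mathrm{OPT}\le(k\ln b+5)\,\mathrm{OPT}.$$

The greedy algorithm evaluates $f$ at $O(n^2)$ sets. Each evaluation, like the construction of $\mathcal T$, takes polynomial time per node. ∎
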